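\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode,url}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ol{\overline}
\def\wt{\widetilde}
\def\bphi{\boldsymbol{\phi}}
\def\bpsi{\boldsymbol{\psi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\spn}{span}
\newcommand{\ML}{\textbf{\texttt{ML-SVRG}}}
\newcommand{\GT}{\textbf{\texttt{GT-SVRG}}}
\newcommand{\GS}{\textbf{\texttt{GT-SAGA}}}

\begin{document}
\title{Variance-Reduced Optimization over Arbitrary Directed Networks:\\ Message Complexity and the Limits of Cut Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized variance-reduced methods such as \GT~\cite{GTSVRG} sample the data but use every link at every iteration. We determine how many messages and component gradients are needed to minimize a smooth, strongly-convex finite sum over \emph{any} strongly-connected directed network. The result holds for arbitrary prices or budgets on individual links and nodes, and is tight among span methods up to a factor $\mc{O}(\log^3(nM))$, where $n$ is the number of nodes and $M$ is the size of the largest local dataset. With condition number $Q$, the cost per digit of accuracy is the cost of one exact average plus $\sup_b\sqrt{Q/b}\,\Gamma(b)$, where $\Gamma(b)$ is the cost of collecting one unbiased average with variance $1/b$. A multi-level form of SVRG attains this cost. The converse uses a tensor-product version of Nesterov's worst-case function. We then determine how well cuts predict the answer. They are accurate up to logarithmic factors for weight-balanced budgets, which include those given by doubly-stochastic weights. On general directed networks they can be too optimistic by a factor $n^{1/4-o(1)}$, and the exponent $1/4$ is sharp.
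\end{abstract}

\section{Introduction}
Let $n\geq2$ nodes communicate over a directed graph $\mc{G}=(\mc{V},\mc{E})$ in order to solve
\begin{align*}
\mbox{P1}:\quad\min_{\mb{x}\in\R^p}f(\mb{x})\triangleq\frac1n\sum_{i=1}^n\frac{1}{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb{x})=\sum_{a\in\mc{D}}\pi_af_a(\mb{x}).
\end{align*}
Here $\mc{D}$ is the set of components $a=(i,j)$, $\pi_a\triangleq1/(nm_i)$, and only node $i$ can evaluate $\nabla f_{i,j}$. Xin, Khan and Kar~\cite{GTSAGA,GTSVRG,GTVR} combined gradient tracking with SAGA~\cite{SAGA} and SVRG~\cite{SVRG}. Their algorithms allow unequal local datasets and one-way links, provided that the links carry doubly-stochastic weights. Sampling reduces the gradient computations of these algorithms, but not their messages. In this paper we ask what the two resources must cost together on a given directed network, and whether the balance behind doubly-stochastic weights is an intrinsic feature of the problem.

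The answer is expressed through one primitive. A \emph{survey} rooted at a node $o$ consists of weights $\xi\in\R^{\mc{D}}$, a tree in $\mc{G}$ directed away from $o$, and a tree directed towards $o$. Both trees must contain every node that holds a component with $\xi_a\neq0$. The root obtains $\sum_a\xi_a\nabla f_a(\mb{x})$ by sending $\mb{x}$ down the first tree and collecting partial sums along the second. A survey is \emph{exact} if $\xi=\pi$. A random survey has \emph{order} $b\geq1$ if, for all families of vectors $\{\mb{u}_a\}$,
\begin{align}\label{order}
\E[\xi]=\pi,\qquad\E\Big\|\sum_a(\xi_a-\pi_a)\mb{u}_a\Big\|^2\leq\frac1b\sum_a\pi_a\|\mb{u}_a\|^2.
\end{align}
The average of $\lceil b\rceil$ independent samples from $\pi$ is one example. Correlated samples and negative weights are also allowed.

Algorithm~\ref{alg}, which we call \ML~(multi-level SVRG), runs surveys of orders $1,4,16,\dots$ at geometrically decreasing frequencies. Write $M\triangleq\max_im_i$, $\Lambda\triangleq\log(2nM)$ and $Q\triangleq L/\mu$, with $\mu$ and $L$ as in the assumptions below. The parameters are
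\begin{gather*}
H\triangleq\big\lfloor\log_2\min\{\sqrt Q,nM\}\big\rfloor,\qquad K\triangleq2^H\big\lceil14H\sqrt Q/2^H\big\rceil,\qquad R_\ell\triangleq2^{-\ell}\sqrt Q,\\
\gamma_\ell\triangleq4\mu R_\ell\quad(0\leq\ell<H),\qquad\beta_\ell\triangleq3R_\ell\quad(1\leq\ell\leq H),\qquad\beta\triangleq1+\textstyle\sum_{\ell=1}^H\beta_\ell.
\end{gather*}

\begin{algorithm}[H]
\caption{\ML~at the root $o$}\label{alg}
\begin{algorithmic}[1]
\Require Random surveys of order $4^\ell$, $0\leq\ell<H$, and an exact survey, all rooted at $o$; $\mb{x}^0=\mb{0}$.
\For{$t=0,1,2,\cdots$}
\State $\mb{w}_1=\cdots=\mb{w}_H=\mb{c}_0=\cdots=\mb{c}_{H-1}=\mb{x}^t$ \Comment{Snapshots and centers}
\For{$k=0,1,\cdots,K-1$}
\State $\mb{w}_0=\big(\mb{c}_0+\sum_{\ell=1}^H\beta_\ell\mb{w}_\ell\big)/\beta$
\State For each $\ell<H$ with $2^\ell\mid k$: draw a new $\xi$ of order $4^\ell$ and set $\mb{g}_\ell=\sum_a\xi_a\big(\nabla f_a(\mb{w}_\ell)-\nabla f_a(\mb{w}_{\ell+1})\big)$.
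\State If $2^H\mid k$: $\mb{g}_H=\nabla f(\mb{w}_H)$. \Comment{Exact survey}
\State $\mb{z}^k=\big(\sum_{\ell<H}\gamma_\ell\mb{c}_\ell-\sum_{\ell\leq H}\mb{g}_\ell\big)\big/\sum_{\ell<H}\gamma_\ell$, \quad $\mb{y}^k=\big(\mb{z}^k+\sum_{\ell=1}^H\beta_\ell\mb{w}_\ell\big)/\beta$
\State For each $0\leq\ell<H$ with $2^\ell\mid k+1$: set $\mb{c}_\ell$ to the mean of the last $2^\ell$ vectors $\mb{z}$.
\State For each $1\leq\ell\leq H$ with $2^\ell\mid k+1$: set $\mb{w}_\ell$ to the mean of the last $2^\ell$ vectors $\mb{y}$.
\EndFor
\State Send $\mb{x}^{t+1}=\frac1K\sum_k\mb{y}^k$ to all nodes. \Comment{Along the out-tree of the exact survey}
\EndFor
\end{algorithmic}
\end{algorithm}

Our results rest on three assumptions.
\begin{assump}\label{sc}
Every component $f_a$ is $\mu$-strongly-convex, with $\mu>0$.
\end{assump}
\begin{assump}\label{smooth}
Every $\nabla f_a$ is $L$-Lipschitz, and $Q\geq6$.
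\end{assump}
\begin{assump}\label{connect}
The graph $\mc{G}$ is strongly connected.
\end{assump}

We compare \ML~with all \emph{span methods}, the usual class for decentralized lower bounds~\cite{Scaman,ADFS}. Node $i$ holds a subspace $\mc{M}_i\subseteq\R^p$, initially $\{\mb{0}\}$. An execution is a finite sequence of events. A \emph{message} on a link $(r,i)$ replaces $\mc{M}_i$ by $\mc{M}_i+\mc{M}_r$, so one message may carry any number of vectors. A \emph{query} adds $\nabla f_{i,j}(\mb{x})$ to $\mc{M}_i$ for some $\mb{x}\in\mc{M}_i$. At the end, node $i$ outputs some $\mb{x}_i\in\mc{M}_i$. All choices may be random and adaptive. The method is \emph{$\epsilon$-accurate} if $\E[f(\mb{x}_i)]-f(\mb{x}^*)\leq\epsilon\,(f(\mb{0})-f(\mb{x}^*))$ for all $i$, on every instance in every dimension, where $\mb{x}^*$ is the minimizer of $f$.

A \emph{price vector} $\mb{d}\in\R_{>0}^{\mc{E}\cup\mc{V}}$ charges $d_e$ for each message on link $e$ and $d_i$ for each query at node $i$. A survey pays for one message on each link of each of its trees, and for one query to each component in the support of $\xi$. Let $\Gamma_o(b)$ be the infimum of the expected price of a survey of order $b$ rooted at $o$, and let $\Gamma_o(\infty)$ be the least price of an exact one. These numbers describe a one-shot linear estimation problem and do not involve the functions, $Q$ or $\epsilon$. Define
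\begin{align*}
\Phi_{\mb{d}}\triangleq\min_{o\in\mc{V}}\Big\{\Gamma_o(\infty)+\sup_{b\geq1}\sqrt{Q/b}\;\Gamma_o(b)\Big\}.
\end{align*}
A \emph{budget} $\mb{B}\in\R_{>0}^{\mc{E}\cup\mc{V}}$ is \emph{achievable} if, for every $\epsilon\leq1/2$, there is an $\epsilon$-accurate span method whose expected numbers of messages and queries are entry-wise at most $\mb{B}\log\frac1\epsilon$ on every instance. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{theorem}\label{main}
Let Assumptions~\ref{sc}--\ref{connect} hold and let $\mb{d}$ be any price vector.
\begin{enumerate}
\item[(a)] For $\epsilon\leq1/2$, \ML~with suitable surveys is $\epsilon$-accurate at expected cost at most $C\Lambda^2\,\Phi_{\mb{d}}\log\frac1\epsilon$. Each of its messages is a single vector.
\item[(b)] There is an absolute constant $C_0$ such that, for $\epsilon\leq(nMQ)^{-C_0}$, every $\epsilon$-accurate span method has expected cost at least $c\Lambda^{-1}\,\Phi_{\mb{d}}\log\frac1\epsilon$ on some quadratic instance.
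\end{enumerate}
Moreover, if $\langle\mb{d},\mb{B}\rangle\geq\Phi_{\mb{d}}$ for all $\mb{d}$, then $C\Lambda^2\mb{B}$ is achievable. Conversely, if $\mb{B}$ is achievable, then $C\Lambda\langle\mb{d},\mb{B}\rangle\geq\Phi_{\mb{d}}$ for all $\mb{d}$.
\end{theorem}

The classical way to prove a communication lower bound is to split a hard function across a cut~\cite{AS,Scaman}. Theorem~\ref{main} allows us to say how much cuts can see. For $A\subseteq\mc{V}$, let $\pi(A)\triangleq|A|/n$ and let $B(A)$ be the total budget of the links that enter $A$. We say that $\mb{B}$ satisfies the \emph{cut condition} if
\begin{align}\label{cut}
B(A)\geq1+\sqrt{Q\min\{\pi(A),1-\pi(A)\}}\quad(\emptyset\neq A\subsetneq\mc{V}),\qquad B_i\geq m_i+\sqrt{m_iQ/n}\quad(i\in\mc{V}).
\end{align}
A budget is \emph{weight-balanced} if the links entering and leaving each node have the same total budget. This holds for symmetric budgets and for link budgets proportional to doubly-stochastic weights.

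\begin{theorem}\label{cuts}
Let Assumptions~\ref{sc}--\ref{connect} hold.
\begin{enumerate}
\item[(a)] If $\mb{B}$ is achievable, then $C\Lambda\mb{B}$ satisfies~\eqref{cut}.
\item[(b)] If $\mb{B}$ satisfies~\eqref{cut} and is weight-balanced, then $C\Lambda^4\mb{B}$ is achievable.
\item[(c)] If $\mb{B}$ satisfies~\eqref{cut}, then $C\Lambda^{5/2}n^{1/4}\mb{B}$ is achievable.
\item[(d)] For every $\eta>0$ there are arbitrarily large directed networks, with $M=1$, on which for every $Q\geq n$ some budget $\mb{B}$ satisfies~\eqref{cut} although $n^{1/4-\eta}\mb{B}$ is not achievable.
\end{enumerate}
\end{theorem}

\textbf{Comparison with related work:} Table~\ref{tab} lists the closest guarantees. For undirected graphs, accelerated gossip methods are optimal in the number of synchronous \emph{rounds} on the worst graph with a given spectral gap~\cite{Scaman,OPAPC}, and they have variance-reduced versions~\cite{ADFS,LLF,CESAR}. A worst-case theory of rounds for non-convex problems on directed graphs is given in~\cite{Liang}. Token methods~\cite{token} save messages by keeping most links idle. On a star, a server can run an optimal finite-sum method~\cite{Katyusha,WS}. Tyurin~\cite{Tyurin} characterizes the running time of non-convex stochastic optimization on undirected bandwidth-limited networks through minimum cuts. We know of no earlier characterization of the message complexity of P1 on general directed networks, and Theorem~\ref{cuts}(d) shows that the cut bound does not provide one.

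\begin{table}[!h]
\caption{Resources per digit of accuracy, up to logarithmic factors ($1-\sigma$ is the spectral gap)}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Network}&\textbf{Messages per link}&\textbf{Queries at node $i$}\\\hline
\GT~\cite{GTSVRG,GTVR}&doubly-stochastic weights&$Q^2/(1-\sigma)^2$&$m_i+Q^2/(1-\sigma)^2$\\\hline
Accelerated gossip~\cite{OPAPC}&undirected&$\sqrt{Q/(1-\sigma)}$&$m_i\sqrt Q$\\\hline
CESAR~\cite{CESAR}&undirected, $m_i=M$&$\sqrt{Q/(1-\sigma)}$&$M+\sqrt{MQ/n}$ on average\\\hline
Nesterov's method~\cite{Nesterov} on spanning trees&any&$\sqrt Q$ on the trees&$m_i\sqrt Q$\\\hline
\ML~\textbf{(this work)}&any&\multicolumn{2}{c|}{every achievable budget}\\\hline
\end{tabular}
\end{table}

Several of our tools come from earlier work. \ML~combines nested gradient estimators~\cite{SNVRG}, the coupling to snapshots of Katyusha~\cite{Katyusha}, and proximal centers on several time scales~\cite{ZJ}. We also use ball growing~\cite{LR}, exponentially shifted partitions~\cite{MPX,EMPS}, and randomized multi-level debiasing~\cite{RG}. The main new step is the converse. In the chain constructions of~\cite{Nesterov,AS,Scaman}, a method advances by \emph{reaching} a set of nodes. In our tensor chain, it advances only by \emph{estimating an average} accurately.

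\textbf{Comparison with \texttt{GT-SVRG} and \texttt{GT-SAGA}:} Consider the $\sqrt n\times\sqrt n$ torus with one-way rows and columns. The link budget $B_e=1+\sqrt{Q/n}$ is weight-balanced and satisfies the link inequalities in~\eqref{cut}.\footnote{Each row or column that meets both $A$ and its complement contains a link entering $A$. If some row and some column are not of this kind, then one side of the cut lies in the product of the rows and columns that are. In all cases at least $\min\{|A|,n-|A|\}^{1/2}$ links enter $A$.} Up to logarithmic factors, each link thus needs $1+\sqrt{Q/n}$ messages per digit while node $i$ makes $m_i+\sqrt{m_iQ/n}$ queries. The bound for \GT~with uniform weights is $n^2Q^2$ messages per link. In~\cite{GTSVRG}, the gradient table of \GS~is weighed against the synchronization that \GT~needs. In \ML, the root stores $\mc{O}(\Lambda)$ vectors and no other node keeps gradients between surveys. By Theorem~\ref{main}, tables, long messages and adaptive scheduling together save at most a factor $\mc{O}(\Lambda^3)$ on any network. On the other hand, \ML~is not a gossip method. It is coordinated by a root, and its surveys are designed offline from the graph; we do not claim that the best design can be computed efficiently. Our bounds count messages and queries, not running time.

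Section~\ref{analysis} proves both theorems.

\section{\ML: Convergence Analysis and Lower Bounds}\label{analysis}

\subsection{Preliminaries}
We write $F(\mb{x})\triangleq f(\mb{x})-f(\mb{x}^*)$. Given prices, $\dist(u,v)$ is the least price of a directed path from $u$ to $v$, and the distance from one set to another is the minimum over pairs. Let $X\subseteq\mc{V}$ be non-empty. A link $e$ enters the set $\{v:\dist(X,v)>t\}$ only for $t$ in an interval of length at most $d_e$. Hence, for any non-negative link weights $B_e$,
\begin{align}\label{coarea}
\int_0^\infty B\big(\{v:\dist(X,v)>t\}\big)\,dt\leq\sum_{e\in\mc{E}}d_eB_e.
\end{align}
We use two standard results, from~\cite{Nesterov} and~\cite{Edmonds} respectively.
\begin{lem}\label{coco}
If $g$ is convex and $L$-smooth, then $\|\nabla g(\mb{w})-\nabla g(\mb{x})\|^2\leq2L\big(g(\mb{w})-g(\mb{x})-\langle\nabla g(\mb{x}),\mb{w}-\mb{x}\rangle\big)$.
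\end{lem}
\begin{lem}\label{edmonds}
If non-negative link weights satisfy $B(A)\geq1$ for every non-empty $A\subseteq\mc{V}\setminus\{o\}$, then some spanning tree directed away from $o$ has price at most $\sum_ed_eB_e$.
\end{lem}

\subsection{Auxiliary Results}
We begin with the progress made in one outer loop of \ML.
\begin{lem}\label{outer}
For all $t\geq0$, $\E[F(\mb{x}^{t+1})\mid\mb{x}^t]\leq\frac12F(\mb{x}^t)$.
\end{lem}
\begin{proof}
Fix an inner iteration and drop the index $k$. Define
\begin{align*}
D_\ell\triangleq f(\mb{w}_\ell)-f(\mb{w}_0)-\langle\nabla f(\mb{w}_0),\mb{w}_\ell-\mb{w}_0\rangle\geq0,\qquad\mb{n}_\ell\triangleq\mb{g}_\ell-\nabla f(\mb{w}_\ell)+\nabla f(\mb{w}_{\ell+1})\quad(\ell<H).
\end{align*}
We have $\beta(\mb{y}-\mb{w}_0)=\mb{z}-\mb{c}_0=(\mb{z}-\mb{w}_0)+\sum_{\ell\geq1}\beta_\ell(\mb{w}_\ell-\mb{w}_0)$. Smoothness between $\mb{w}_0$ and $\mb{y}$, followed by convexity between $\mb{w}_0$ and $\mb{x}^*$, gives
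\begin{align*}
\beta F(\mb{y})\leq\langle\nabla f(\mb{w}_0),\mb{z}-\mb{x}^*\rangle+\sum_{\ell\geq1}\beta_\ell\big(F(\mb{w}_\ell)-D_\ell\big)+\frac{L}{2\beta}\|\mb{z}-\mb{c}_0\|^2.
\end{align*}
The update of $\mb{z}$ says that $\nabla f(\mb{w}_0)=\sum_{\ell<H}\big(\gamma_\ell(\mb{c}_\ell-\mb{z})-\mb{n}_\ell\big)$. We substitute this and use $-\langle\mb{n}_\ell,\mb{z}-\mb{c}_\ell\rangle\leq\|\mb{n}_\ell\|^2/\gamma_\ell+\frac{\gamma_\ell}{4}\|\mb{z}-\mb{c}_\ell\|^2$. Since $\gamma_0\beta\geq2L$, all terms $\|\mb{z}-\mb{c}_\ell\|^2$ have non-positive coefficients, and
\begin{align}\label{step}
F(\mb{y})+\sum_{\ell\geq1}\beta_\ell\big(F(\mb{y})-F(\mb{w}_\ell)+D_\ell\big)\leq\sum_{\ell<H}\Big[\frac{\gamma_\ell}{2}\big(\|\mb{c}_\ell-\mb{x}^*\|^2-\|\mb{z}-\mb{x}^*\|^2\big)+\frac{\|\mb{n}_\ell\|^2}{\gamma_\ell}-\langle\mb{n}_\ell,\mb{c}_\ell-\mb{x}^*\rangle\Big].
\end{align}
The current $\mb{c}_\ell,\mb{w}_\ell,\mb{w}_{\ell+1}$ were all fixed before the current survey of level $\ell$ was drawn. Hence the last inner product has mean zero. By~\eqref{order} and Lemma~\ref{coco},
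\begin{align*}
\frac{\E\|\mb{n}_\ell\|^2}{\gamma_\ell}\leq\frac{1}{4^\ell\gamma_\ell}\E\sum_a\pi_a\|\nabla f_a(\mb{w}_\ell)-\nabla f_a(\mb{w}_{\ell+1})\|^2\leq\frac{4L}{4^\ell\gamma_\ell}\E[D_\ell+D_{\ell+1}]=R_\ell\,\E[D_\ell+D_{\ell+1}].
\end{align*}
The second inequality holds pathwise, so it does not matter that $\mb{w}_0$ may depend on that survey. As $D_0=0$ and $R_{\ell-1}+R_\ell=\beta_\ell$, the terms $\beta_\ell D_\ell$ in~\eqref{step} absorb the noise in expectation.

Now sum over $k$. By convexity, the sum of $F(\mb{y})$ over the $2^\ell$ iterations between two updates of $\mb{w}_\ell$ is at least $2^\ell$ times the next value of $F(\mb{w}_\ell)$. The same relation holds between $\|\mb{z}-\mb{x}^*\|^2$ and $\|\mb{c}_\ell-\mb{x}^*\|^2$. Both sums telescope, which yields
\begin{align*}
K\,\E[F(\mb{x}^{t+1})\mid\mb{x}^t]\leq\sum_{\ell\geq1}2^\ell\beta_\ell F(\mb{x}^t)+\sum_{\ell<H}2^{\ell-1}\gamma_\ell\|\mb{x}^t-\mb{x}^*\|^2\leq7H\sqrt Q\,F(\mb{x}^t).
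\end{align*}
The claim follows from $K\geq14H\sqrt Q$.
\end{proof}

Next, we build the hard instances. Fix $\epsilon\leq(nMQ)^{-C_0}$ and an $\epsilon$-accurate span method. Let $\Psi\log\frac1\epsilon$ be the supremum of its expected cost over quadratic instances; we may assume that it is finite.

A \emph{probe of strength $s$} consists of vectors $\{\bphi_a\}_{a\in\mc{D}}$ in a Euclidean space $\mc{H}$ and numbers $\{\lambda_a\}_{a\in\mc{D}}$ such that
\begin{align*}
\|\bphi_a\|\leq1,\qquad0\leq\lambda_a\leq\frac1s,\qquad\sum_a\pi_a\lambda_a^2\leq\frac1s,\qquad\mb{e}\triangleq\sum_a\pi_a\lambda_a\bphi_a\ \text{ is a unit vector}.
\end{align*}
A set $U$ of components with mass $\pi(U)\geq s$ gives the probe $\mc{H}=\R$, $\bphi_a=\mb{1}[a\in U]$, $\lambda_a=\bphi_a/\pi(U)$. The probe of a set of nodes is that of the components they hold.

Let $(20nM)^{-2}\leq s\leq1$, $\zeta\triangleq6/Q+\sqrt{6s/Q}$ and $q\triangleq s/(s+\zeta)$, and choose $P$ with $q^{2P}\leq\epsilon$. Take $P$ probes of strength $s$, indexed by $l=1,\dots,P$. The variable $\mb{x}$ has blocks $\mb{x}_0\in\R$ and $\mb{x}_l\in\mc{H}^1\otimes\cdots\otimes\mc{H}^l$. We write $\mb{x}_l\cdot\bphi$ for the contraction of the last factor with $\bphi$. The \emph{chain} of these probes is the instance
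\begin{align}\label{chain}
f_a(\mb{x})\triangleq\frac{L}{12}\Big[\sum_{l=0}^P\nu_l\|\mb{x}_l\|^2-2\zeta\mb{x}_0+\sum_{l=1}^P\big\|\alpha_a^l\mb{x}_{l-1}-\mb{x}_l\cdot\bphi_a^l\big\|^2\Big],
\end{align}
where $\alpha_a^l\triangleq q\big(\langle\bphi_a^l,\mb{e}^l\rangle+\zeta\lambda_a^l\big)$, $\nu_{l-1}\triangleq\zeta-q^2\zeta\big(1+\zeta\sum_a\pi_a(\lambda_a^l)^2\big)$ and $\nu_P\triangleq\zeta$.

\begin{lem}\label{depth}
The chain satisfies Assumptions~\ref{sc} and~\ref{smooth}, and its minimizer is $\mb{x}_l^*=q^l\,\mb{e}^1\otimes\cdots\otimes\mb{e}^l$. Let $\hat{\mb{x}}$ be the output of node $1$, and let $k\geq0$ be a random integer such that $\|\hat{\mb{x}}_l-\mb{x}_l^*\|^2\geq\frac12\|\mb{x}_l^*\|^2$ whenever $k\leq l\leq P$. Then
\begin{align*}
\E[k]\geq40+c\max\{\sqrt{sQ},1/\Lambda\}\log\tfrac1\epsilon.
\end{align*}
For a direct sum of chains with the same $s$ and $P$, the bound holds for the average of their integers $k$.
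\end{lem}
\begin{proof}
We have $|\alpha_a^l|\leq q(1+\zeta/s)=1$, so the last sum in~\eqref{chain} is at most $4\|\mb{x}\|^2$. Also $2\geq\zeta\geq\nu_l\geq\zeta(1-q)=\zeta^2/(s+\zeta)\geq6/Q$. Thus $\mu I\preceq\nabla^2f_a\preceq LI$.

At the proposed point, the $l$th residual is $\alpha_a^l\mb{x}_{l-1}^*-\mb{x}_l^*\cdot\bphi_a^l=q\zeta\lambda_a^l\mb{x}_{l-1}^*$. After averaging over $a$, it contributes $-\zeta\mb{x}_l^*$ to block $l$ of $\frac6L\nabla f$ and $(\zeta-\nu_{l-1})\mb{x}_{l-1}^*$ to block $l-1$. The linear term contributes $-\zeta=-\zeta\mb{x}_0^*$ to block $0$. These contributions cancel the terms $\nu_l\mb{x}_l^*$, so $\nabla f(\mb{x}^*)=\mb{0}$.

Accuracy implies $\E\|\hat{\mb{x}}-\mb{x}^*\|^2\leq Q\epsilon\|\mb{x}^*\|^2$, whereas the hypothesis gives $\|\hat{\mb{x}}-\mb{x}^*\|^2\geq\frac12(q^{2k}-q^{2P})\|\mb{x}^*\|^2$. By Jensen's inequality, applied also over the summands in the case of a direct sum, $q^{2\E[k]}\leq3Q\epsilon$. Finally,
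\begin{align*}
\log(1/q)\leq2\log\big(1+\sqrt{6/(sQ)}\big)\leq\min\{5/\sqrt{sQ},\,C\Lambda\}.
\end{align*}
For $C_0$ large enough we get $\E[k]\geq\log(1/\epsilon)/(4\log(1/q))\geq80$, and the bound follows.
\end{proof}

We now describe what a span method can know about a chain. A \emph{trace} of length $l$ ending at node $i$ is a sequence of $l$ distinct past queries, to components $a_1,\dots,a_l$ in this order, with the following property: a time-ordered walk of messages, possibly empty, leads from each query to the next, and from the last one to $i$. The \emph{word} of the trace is $\bphi_{a_1}^1\otimes\cdots\otimes\bphi_{a_l}^l$. The empty trace has word $1$.

\begin{lem}\label{words}
At all times, block $l$ of every vector in $\mc{M}_i$ lies in the span of the words of traces of length $l$ ending at $i$.
\end{lem}
\begin{proof}
Messages and linear combinations preserve the property. Block $l$ of $\nabla f_a(\mb{x})$ is a linear combination of $\mb{x}_l$, $\mb{x}_{l+1}\cdot\bphi_a^{l+1}$, $\mb{x}_{l-1}\otimes\bphi_a^l$, $(\mb{x}_l\cdot\bphi_a^l)\otimes\bphi_a^l$ and, for $l=0$, a constant. Contracting the word of a trace gives a multiple of the word obtained by deleting its last query, and the shorter trace still ends at $i$. Tensoring with $\bphi_a^l$ appends the present query.
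\end{proof}

A general method has no root, so we need a way to turn pieces of its execution into surveys. Let $\kappa\geq1$. We call sets of nodes $A_1,\dots,A_4$ \emph{$\kappa$-gates} for $o$ if the following holds for every $\mc{E}'\subseteq\mc{E}$. There are an out-tree and an in-tree at $o$, of total price at most $\kappa\sum_{e\in\mc{E}'}d_e$, that contain every node $v$ for which some walk in $\mc{E}'$ visits $A_1,A_2,v,A_3,A_4$ in this order. Four copies of $\{o\}$ are $2$-gates. The next lemma provides gates of constant mass.

\begin{lem}\label{gates}
Let $\delta\triangleq\max\{\dist(X,Y):|X|,|Y|\geq n/8\}$ and $r\triangleq\delta\log_2n$. There is a node $o$ such that each of the sets $\{v:\dist(o,v)>r\}$ and $\{v:\dist(v,o)>r\}$ has fewer than $n/8$ nodes. This node has $(8\log_2n)$-gates of mass at least $1/16$ each.
\end{lem}
\begin{proof}
Note that $\delta>0$. Let $\mc{N}(X)\triangleq\{v:\dist(X,v)\leq\delta\}$. If $|X|\geq n/8$, then $|\mc{N}(X)|>7n/8$. Let $Z$ be an inclusion-maximal set, possibly empty, with $|Z|\leq n/4$ and $|\mc{N}(Z)|\leq2|Z|$. Then $|Z|<n/8$. If $Y$ is disjoint from $Z$ and $0<|Y|<n/8$, maximality gives $|\mc{N}(Y)\setminus\mc{N}(Z)|>2|Y|$, and this set is again disjoint from $Z$. Starting from any single node outside $Z$, we reach size $n/8$ within $\log_2n-1$ such steps. One more application of $\mc{N}$ covers more than $7n/8$ nodes. The reversed graph has the same $\delta$ and yields a set $Z'$. We take $o\notin Z\cup Z'$.

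If at least $n/16$ nodes have $\dist(o,v)>2r$, let $A_2$ consist of them and let $A_1=\{v:\dist(o,v)\leq r\}$. Otherwise take $X,Y$ attaining $\delta$, and let $A_1=\{v\in X:\dist(o,v)\leq2r\}$ and $A_2=Y$. In both cases the masses are at least $1/16$, $\dist(A_1,A_2)\geq\delta$, and $\dist(o,v)\leq2r$ on $A_1$.

Let $\mc{E}'$ have total price $w$. By~\eqref{coarea}, for some $t\in[0,\delta)$ at most $w/\delta$ of its links enter $\{v:\dist(A_1,v)>t\}$. Every walk in $\mc{E}'$ from $A_1$ to $A_2$ uses one of these links, and their tails are within distance $2r+\delta\leq3r$ from $o$. Adding shortest paths from $o$ to these tails, we obtain a subgraph of price at most $(1+3\log_2n)w$ that contains the required out-tree. The same construction in the reversed graph gives $A_4$, $A_3$ and the in-tree.
\end{proof}

Let $\mc{S}_o(\tau)$ be the family of supports of surveys that are rooted at $o$ and have price at most $\tau$. It contains $\emptyset$ and is closed under taking subsets. We say that a probe \emph{defeats} $\mc{S}_o(\tau)$ if $\|\Pi_S\mb{e}\|^2\leq3/4$ for all $S\in\mc{S}_o(\tau)$, where $\Pi_S$ is the orthogonal projector onto $\spn\{\bphi_a:a\in S\}$. The following lemma is the core of the converse.

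\begin{lem}\label{windows}
Let $(20nM)^{-2}\leq s\leq1$ and $\tau>0$. If $o$ has $\kappa$-gates of mass at least $s$ each, and a probe of strength $s$ defeats $\mc{S}_o(\tau)$, then
$$\Psi\geq c\,(\tau/\kappa)\max\{\sqrt{sQ},1/\Lambda\}.$$
\end{lem}
\begin{proof}
Use the chain that repeats, with period five, the probes of $A_1$ and $A_2$, the given probe, and the probes of $A_3$ and $A_4$. The gate factors are scalars. A trace with a non-zero word therefore visits the four gates in each complete period, and its word is the tensor product of one \emph{letter} $\bphi_a$ per period.

Fix an execution. Going through it in order, mark an event whenever the total price since the previous mark, this event included, exceeds $\tau/\kappa$. If there are $J$ marks, the execution costs at least $J\tau/\kappa$. The unmarked stretches, possibly empty, form windows $0,\dots,J$, each of price at most $\tau/\kappa$. Consider the complete periods of traces with non-zero words that lie entirely inside window $j$, and let $S_j$ be the set of components that supply their letters. Applying the gate property to the links used in that window shows that $S_j\in\mc{S}_o(\tau)$. Put $S_j=\emptyset$ for $j>J$.

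Let $T=8(J+1)$. For a string $\mb{b}\in\{0,1\}^T$, put $j_t\triangleq b_1+\dots+b_{t-1}$ and define
\begin{align*}
\Pi^{\mb{b}}\triangleq\bigotimes_{t=1}^T\begin{cases}\Pi_{S_{j_t}}&\text{if }b_t=0,\\I-\Pi_{S_{j_t}}&\text{if }b_t=1,\end{cases}\qquad\qquad\Pi\triangleq\sum_{\mb{b}:\,b_1+\dots+b_T>J}\Pi^{\mb{b}}.
\end{align*}
At the first position where two strings differ, their factors are complementary projectors. The $\Pi^{\mb{b}}$ are therefore mutually orthogonal, and $\Pi$ is an orthogonal projector. (In the language of quantum information, this is an adaptive sequence of projective measurements.) On each block $l\geq5T$ we let $\Pi$ act on the first $T$ letters.

\emph{The projector annihilates every word.} Suppose that $\Pi^{\mb{b}}$ does not annihilate the word of some trace. We show by induction on $t$ that at least $b_1+\dots+b_t$ marks have occurred by the end of period $t$. Periods occupy disjoint time intervals, so by the inductive hypothesis at least $j_t$ marks precede period $t$. If $b_t=0$, there is nothing to prove. If $b_t=1$, then the letter of period $t$ is not supplied by $S_{j_t}$, so the period does not lie inside window $j_t$. Hence mark number $j_t+1$ has occurred by its end. It follows that $b_1+\dots+b_T\leq J$. By Lemma~\ref{words}, $\Pi\hat{\mb{x}}_l=\mb{0}$ for $l\geq5T$.

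\emph{The projector keeps half of the minimizer.} The numbers $\|\Pi^{\mb{b}}\mb{e}^{\otimes T}\|^2$ form the law of a random string in which each bit equals $1$ with conditional probability $1-\|\Pi_{S_{j_t}}\mb{e}\|^2\geq1/4$. The expected waiting time for $J+1$ ones is at most $T/2$. By Markov's inequality, $\|\Pi\mb{e}^{\otimes T}\|^2\geq1/2$.

Thus $\|\hat{\mb{x}}_l-\mb{x}_l^*\|^2\geq\|\Pi\mb{x}_l^*\|^2\geq\frac12\|\mb{x}_l^*\|^2$ for $l\geq40J+40$. This holds for each execution separately, however it was chosen. Lemma~\ref{depth} now bounds $\E[J]$ from below, as required.
\end{proof}

Next, we obtain a probe from any family of vectors whose mean is hard to estimate.
\begin{lem}\label{probe}
Let $v>0$, $\sum_a\pi_a\|\mb{u}_a\|^2=1$ and $\ol{\mb{u}}\triangleq\sum_a\pi_a\mb{u}_a$. If $\|\sum_a\xi_a\mb{u}_a-\ol{\mb{u}}\|^2\geq v$ for every $\xi$ with support in $\mc{S}_o(\tau)$, then some probe of strength $v/16$ defeats $\mc{S}_o(\tau)$.
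\end{lem}
\begin{proof}
The choice $\xi=0$ shows that $\|\ol{\mb{u}}\|^2\geq v$. Let $\mb{e}_0\triangleq\ol{\mb{u}}/\|\ol{\mb{u}}\|$, and let $G$ be the linear contraction that maps $\ol{\mb{u}}$ to $\sqrt v\,\mb{e}_0$ and fixes its orthogonal complement. Let $S\in\mc{S}_o(\tau)$, and let $t\ol{\mb{u}}+\mb{g}$ lie in $\spn\{\mb{u}_a:a\in S\}$, with $\mb{g}\perp\ol{\mb{u}}$. Dividing by $t$ when $t\neq0$ shows that $\|\mb{g}\|^2\geq t^2v$. The image of this vector is $t\sqrt v\,\mb{e}_0+\mb{g}$. Hence $\mb{e}_0$ makes an angle of at least $45^\circ$ with $\spn\{G\mb{u}_a:a\in S\}$.

Write $G\mb{u}_a=\sqrt v\,\lambda_a^0\bphi_a$, where $\lambda_a^0=\|G\mb{u}_a\|/\sqrt v$ and $\bphi_a$ is a unit vector, or zero if $\lambda_a^0=0$. Then $\sum_a\pi_a\lambda_a^0\bphi_a=\mb{e}_0$ and $\sum_a\pi_a(\lambda_a^0)^2\leq1/v$. Put $\lambda_a^1\triangleq\lambda_a^0\,\mb{1}[\lambda_a^0\leq4/v]$ and $\mb{e}_1\triangleq\sum_a\pi_a\lambda_a^1\bphi_a$. We have $\|\mb{e}_1-\mb{e}_0\|\leq\frac v4\sum_a\pi_a(\lambda_a^0)^2\leq\frac14<\sin15^\circ$. Therefore $\mb{e}_1$ makes an angle of at least $30^\circ$ with each of the spans. Since $\|\mb{e}_1\|\geq3/4$, the numbers $\lambda_a\triangleq\lambda_a^1/\|\mb{e}_1\|$ give the required probe.
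\end{proof}

The last two lemmas concern cuts. The first bounds the price of connecting random nodes to the root.
\begin{lem}\label{steiner}
Let $\mb{B}$ satisfy~\eqref{cut}, let $o$ be the node of Lemma~\ref{gates}, and let $\Delta\triangleq\langle\mb{d},\mb{B}\rangle(\log_2n)/\sqrt Q$. Then $b$ independent uniform nodes can be joined to $o$ by an out-tree and an in-tree of expected total price at most $C\Delta b$. If $\mb{B}$ is weight-balanced, the bound improves to $C\Delta\sqrt b\log(2b)$.
\end{lem}
\begin{proof}
The hypotheses are invariant under reversing all links, so it suffices to treat the out-tree. Let $X,Y$ attain $\delta$. By~\eqref{cut} and~\eqref{coarea}, $\delta\sqrt{Q/8}\leq\langle\mb{d},\mb{B}\rangle$, so $r\leq3\Delta$. For $t\geq r$, the set $V_t\triangleq\{v:\dist(o,v)>t\}$ has mass below $1/8$, and~\eqref{coarea} gives $(t-r)\sqrt{Q\pi(V_t)}\leq\langle\mb{d},\mb{B}\rangle$. Hence $\pi(V_t)\leq36\Delta^2/t^2$ for all $t>0$, and the same holds for distances to $o$. For independent uniform nodes $v_0,v_1,\dots$ we obtain
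\begin{align}\label{tail}
\E[\dist(o,v_0)]\leq12\Delta,\qquad\P\big(\dist(v_1,v_0)>t\big)\leq288\Delta^2/t^2.
\end{align}
This proves the first bound.

Now let $\mb{B}$ be weight-balanced. Fix $t,s>0$, let $\rho(v)\triangleq\pi(\{u:\dist(u,v)\leq t\})$ and let $U\triangleq\{v:\rho(v)\leq s\}$. We claim that
\begin{align}\label{small}
\pi(U)\leq4s+C\sqrt s\,\Delta/t.
\end{align}
Assume $U\neq\emptyset$, and let $U'$ consist of the $u\in U$ with $\pi(\{v\in U:\dist(u,v)\leq t\})\leq2s$. Counting pairs gives $\pi(U')\geq\pi(U)/2$. Put $\theta\triangleq2\log(2n)/t$, $z_u(v)\triangleq e^{-\theta\dist(u,v)}$ and $Z(v)\triangleq\sum_{u\in U'}z_u(v)$. Draw independent standard exponentials $E_u$, and partition $\mc{V}$ into clusters by assigning $v$ to the center $u\in U'$ that minimizes $E_u/z_u(v)$.

For a link $e=(v,v')$ we have $z_u(v')\geq e^{-\theta d_e}z_u(v)$ for all $u$. Both ends choose $u$ with probability
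\begin{align*}
\Big(\sum_{u'\in U'}\max\Big\{\frac{z_{u'}(v)}{z_u(v)},\frac{z_{u'}(v')}{z_u(v')}\Big\}\Big)^{-1}\geq\frac{e^{-\theta d_e}z_u(v)}{Z(v')}.
\end{align*}
Summing over $u$ and using $1-x\leq-\log x$, we see that $e$ joins different clusters with probability at most $\theta d_e+\log Z(v')-\log Z(v)$. When we sum with weights $B_e$, the logarithms cancel because $\mb{B}$ is weight-balanced. So, with probability at least $1/2$, the links between clusters have total budget at most $2\theta\langle\mb{d},\mb{B}\rangle$. Since $Z\geq1$ on $U'$, the probability that some $v\in U'$ chooses a center $u$ with $\dist(u,v)>t$ is at most $n^2e^{-\theta t}=1/4$.

Fix an outcome in which the budget bound holds and no such $v$ exists. Each cluster $A$ has $\pi(A\cap U')\leq2s$. All clusters but at most one have mass at most $1/2$, and for those~\eqref{cut} gives $B(A)\geq\sqrt{Q/(2s)}\,\pi(A\cap U')$. Thus $\sqrt{Q/(2s)}\,(\pi(U)/2-2s)\leq2\theta\langle\mb{d},\mb{B}\rangle$, which proves~\eqref{small}.

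Let $p_k(t)\triangleq\P(\dist(\{v_1,\dots,v_k\},v_0)>t)$. By~\eqref{small},
\begin{align*}
p_k(t)\leq\E\big[e^{-k\rho(v_0)}\big]=\int_0^\infty e^{-y}\,\P\big(\rho(v_0)\leq y/k\big)\,dy\leq\frac4k+\frac{C\Delta}{t\sqrt k}.
\end{align*}
Together with~\eqref{tail} and $\min\{1/k,\Delta^2/t^2\}\leq\Delta/(t\sqrt k)$, this gives $p_k(t)\leq C\min\{1,\Delta/(t\sqrt k),\Delta^2/t^2\}$. Its integral over $t$ is at most $C\Delta\log(2k)/\sqrt k$. We connect the first node from $o$ and every later node from the nearest earlier one. Summing over $k<b$ gives the second bound.
\end{proof}

Finally, we construct the network for Theorem~\ref{cuts}(d). Fix an integer $h\geq2$ and a large integer $N$. Here $\wt{\mc{O}}$ hides a power of $\log N$ that depends only on $h$. Let $\Omega$ be the set of strings of length at most $h$ over $\{1,\dots,4h\}$. Each $\omega\in\Omega$ has a \emph{layer} $V_\omega$ of $k_\omega\triangleq N^{h-|\omega|}$ nodes. For $|\omega|<h$, each $v\in V_\omega$ has one \emph{parent} in each of the layers $V_{\omega i}$, $1\leq i\leq4h$. By following parents, $v$ has one ancestor $\anc_{\omega'}(v)\in V_{\omega'}$ for every $\omega'$ that has $\omega$ as a prefix, with $\anc_\omega(v)=v$.

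A \emph{selection} is a family of sets $X_\omega\subseteq V_\omega$ with $|X_\omega|<\sqrt{k_\omega}$. For $\mc{T}\subseteq\Omega$, let $\mc{T}_\omega$ be the set of its strings that have $\omega$ as a prefix. Given a selection, define
\begin{align*}
Y_\omega(\mc{T})\triangleq\{v\in V_\omega:\anc_{\omega'}(v)\in X_{\omega'}\text{ for all }\omega'\in\mc{T}_\omega\},
\end{align*}
and let $y_\omega(\mc{T})$ be the number of distinct tuples $(\anc_{\omega'}(v))_{\omega'\in\mc{T}_\omega}$ with $v\in Y_\omega(\mc{T})$. Set $g_\omega(\mc{T})\triangleq\sqrt{k_\omega}$ if $\omega\in\mc{T}$ or $|\omega|=h$, and $g_\omega(\mc{T})\triangleq\min\{\sqrt{k_\omega},\prod_ig_{\omega i}(\mc{T})\}$ otherwise.

\begin{lem}\label{layers}
For large $N$, the parents can be chosen so that both of the following hold.
\begin{enumerate}
\item[(i)] Every $A\subseteq V_\omega$ with $1\leq|A|\leq k_\omega/N^2$ has at least $|A|/2$ distinct parents in some layer $V_{\omega i}$.
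\item[(ii)] For all selections, all $\mc{T}$ and all $\omega$, $|Y_\omega(\mc{T})|=\wt{\mc{O}}\big(k_\omega/g_\omega(\mc{T})\big)$ and $y_\omega(\mc{T})=\wt{\mc{O}}\big(g_\omega(\mc{T})\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose all parents independently and uniformly. For (i), let $|A|=j$ and reveal the parents of $A$ in $V_{\omega i}$ one at a time. Each repeats an earlier one with probability at most $1/N$, so there are fewer than $j/2$ distinct parents with probability at most $2^jN^{-j/2}$. This must happen for all $4h$ values of $i$, and a layer has at most $N^{hj}$ subsets of size $j$. The failure probability is therefore at most $|\Omega|\sum_{j\geq1}(2^{4h}N^{-h})^j$, which tends to zero.

For (ii), we use induction from longer strings to shorter ones and omit $\mc{T}$. Both bounds are immediate if $\omega\in\mc{T}$ or $|\omega|=h$. Otherwise, condition on the parents of all nodes in layers whose strings properly extend $\omega$. Then $|Y_\omega|$ is binomial with mean
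$$k_\omega\prod_i\frac{|Y_{\omega i}|}{k_{\omega i}}=\wt{\mc{O}}\Big(k_\omega\big/\prod_ig_{\omega i}\Big)=\wt{\mc{O}}(k_\omega/g_\omega).$$
A binomial variable exceeds a level $t$ that is at least six times its mean with probability at most $2^{-t}$. There are at most $2^{|\Omega|}(k_\omega+1)^{|\Omega|\sqrt{k_\omega}}$ choices of $\mc{T}$ and of the relevant part of the selection, and $k_\omega/g_\omega\geq\sqrt{k_\omega}$. After increasing the power of $\log N$, the bound on $|Y_\omega|$ thus holds for all choices at once with probability tending to one. If $g_\omega=\prod_ig_{\omega i}$, the second bound follows from $y_\omega\leq\prod_iy_{\omega i}$. If $g_\omega=\sqrt{k_\omega}$, it follows from $y_\omega\leq|Y_\omega|$.
\end{proof}

\subsection{Main Results}
We first show that every accurate span method implies the existence of cheap surveys of all orders.
\begin{theorem}\label{extract}
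The node $o$ of Lemma~\ref{gates} satisfies $\Gamma_o(\infty)\leq C\Lambda\Psi$ and $\sqrt{Q/b}\,\Gamma_o(b)\leq C\Lambda\Psi$ for all $b\geq1$.
\end{theorem}
\begin{proof}
\emph{Exact surveys.} Let $0<\tau<\Gamma_o(\infty)$. Every set in $\mc{S}_o(\tau)$ misses a component, so orthonormal vectors $\mb{u}_a$ satisfy the hypothesis of Lemma~\ref{probe} with $v=(nM)^{-2}$. Lemma~\ref{windows}, with four copies of $\{o\}$ as gates, gives
$$\Psi\geq c\,\Gamma_o(\infty)\max\{\sqrt Q/(nM),\,1/\Lambda\}.$$
This proves the first claim. Since $\Gamma_o(b)\leq\Gamma_o(\infty)$, it also proves the second for $b>(nM)^2$.

\emph{Biased surveys.} Let $\frac1{20}(nM)^{-2}\leq v\leq1$ and $\tau(v)\triangleq C_1\Lambda\Psi/\sqrt{vQ}$. If the absolute constant $C_1$ is large enough, Lemmas~\ref{gates} and~\ref{windows} show that no probe of strength $v/16$ defeats $\mc{S}_o(\tau(v))$. Let $\mc{K}$ be the convex hull of the matrices $\mb{r}\mb{r}^\top$, where $r_a=(\xi_a-\pi_a)/\sqrt{\pi_a}$ and $\xi$ has support in $\mc{S}_o(\tau(v))$. Suppose that $\mc{K}$ is disjoint from the open convex set of symmetric matrices $\{A:A\prec vI\}$. A separating hyperplane then gives $G\succeq0$ with unit trace and $\mb{r}^\top G\mb{r}\geq v$ for all such $\mb{r}$. Writing $G_{aa'}=\sqrt{\pi_a\pi_{a'}}\langle\mb{u}_a,\mb{u}_{a'}\rangle$, we obtain the hypothesis of Lemma~\ref{probe}, a contradiction. Hence there is a random survey of price at most $\tau(v)$ such that, for all $\{\mb{u}_a\}$,
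\begin{align}\label{mse}
\E\Big\|\sum_a(\xi_a-\pi_a)\mb{u}_a\Big\|^2\leq v\sum_a\pi_a\|\mb{u}_a\|^2.
\end{align}

\emph{Removing the bias.} Let $1\leq b\leq(nM)^2$ and $v_j\triangleq4^{-j}/(20b)$, for $j$ from $0$ up to the first index with $4v_j<1/(nM)$. Let $\xi^j$ be independent surveys satisfying~\eqref{mse} with $v=v_j$, and put $\theta_a^j\triangleq\E[\xi_a^j]/\pi_a$. Taking $\mb{u}_a=\theta_a^j-1$ in~\eqref{mse} and using Jensen's inequality gives $\sum_a\pi_a(\theta_a^j-1)^2\leq v_j$. So $\{a:\theta_a^j<1/2\}$ has mass at most $4v_j$, and it is empty for the last $j$. Let $U_j$ be the set of $a$ for which $j$ is the first index with $\theta_a^j\geq1/2$. These sets partition $\mc{D}$, and $\pi(U_j)\leq16v_j$ for $j\geq1$.

Draw independent Bernoulli variables $I_j$ with means $4^{-j}$, and set $\xi_a\triangleq4^jI_j\xi_a^j/\theta_a^j$ for $a\in U_j$. Then $\E[\xi]=\pi$. Let $\Sigma_j\triangleq\sum_{a\in U_j}\pi_a\|\mb{u}_a\|^2$. By~\eqref{mse}, the vector $\sum_{a\in U_j}\xi_a^j\mb{u}_a/\theta_a^j$ has variance at most $4v_j\Sigma_j$. Its mean has squared norm at most $\pi(U_j)\Sigma_j$. Since $I_0=1$, the variance of $\sum_a\xi_a\mb{u}_a$ is at most
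$$4v_0\Sigma_0+\sum_{j\geq1}4^j(4v_j+16v_j)\Sigma_j\leq\frac1b\sum_a\pi_a\|\mb{u}_a\|^2.$$
Trees for $\xi$ can be found in the union of the trees with $I_j=1$. Therefore $\Gamma_o(b)\leq\sum_j4^{-j}\tau(v_j)\leq2\tau(v_0)\leq C\Lambda\Psi\sqrt{b/Q}$.
\end{proof}

\textbf{Proof of Theorem~\ref{main}:} Part (b) follows from Theorem~\ref{extract}. For part (a), let $o$ attain the minimum in $\Phi_{\mb{d}}$. For $\ell<H$, choose a survey of order $4^\ell$ whose expected price is at most $2\Phi_{\mb{d}}/R_\ell$. For level $H$, choose a cheapest exact survey.

We check that $R_H\Gamma_o(\infty)\leq C\Phi_{\mb{d}}$. Testing~\eqref{order} on the indicator of $a$ shows that a survey of order $b$ misses $a$ with probability at most $1/(b\pi_a)$. For $b=2(nM)^2$ it therefore contains all components with probability at least $1/2$, so $\Gamma_o(\infty)\leq2\Gamma_o(b)$. The claim follows from $R_H\leq2\max\{1,\sqrt Q/(nM)\}$.

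In one outer loop, level $\ell$ is refreshed $K/2^\ell\leq15HR_\ell$ times. With single-vector messages, a refresh costs at most twice the price of its survey. The final broadcast costs at most $\Gamma_o(\infty)$. An outer loop thus has expected cost at most $CH^2\Phi_{\mb{d}}\leq C\Lambda^2\Phi_{\mb{d}}$, and by Lemma~\ref{outer}, $\lceil\log_2\frac1\epsilon\rceil$ loops suffice.

It remains to treat budgets. If $\mb{B}$ is achievable, part (b) gives $C\Lambda\langle\mb{d},\mb{B}\rangle\geq\Phi_{\mb{d}}$. For the other direction, let $\mc{L}$ be the set of vectors that dominate the expected usage of one outer loop, for some random choice of the root and its survey distributions. This set is convex and upward closed. If $\langle\mb{d},\mb{B}\rangle\geq\Phi_{\mb{d}}$ for all $\mb{d}>0$, the preceding paragraph gives $\inf_{\mb{l}\in\mc{L}}\langle\mb{d},\mb{l}\rangle\leq C\Lambda^2\langle\mb{d},\mb{B}\rangle$ for all $\mb{d}>0$, and hence for all $\mb{d}\geq0$. By separation, $C\Lambda^2\mb{B}$ lies in the closure of $\mc{L}$. As $\mb{B}>0$, twice this vector lies in $\mc{L}$. \hfill$\square$

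\medskip
\textbf{Proof of Theorem~\ref{cuts}:} (a) Take the chain that alternates the probes of $\mc{V}\setminus A$ and $A$, with $s=\min\{\pi(A),1-\pi(A)\}$. By Lemma~\ref{words}, if $J$ messages enter $A$, then all blocks $l\geq2J+2$ of the output vanish. Lemma~\ref{depth} gives $B(A)\geq c\max\{\sqrt{sQ},1/\Lambda\}$. For node $i$, take the direct sum, over its components $a$, of the chains that alternate $\mc{D}\setminus\{a\}$ and $\{a\}$, with $s=1/(nm_i)$. The same argument, with $J$ the number of queries to $a$, gives $B_i\geq cm_i\max\{\sqrt{sQ},1/\Lambda\}$.

(b) and (c) Fix $\mb{d}$ and let $o$ be the node of Lemma~\ref{gates}. By Lemma~\ref{edmonds}, applied to $\mc{G}$ and to its reverse, there are spanning out- and in-trees at $o$ of total price at most $2\langle\mb{d},\mb{B}\rangle/(1+\sqrt{Q/n})$. Since $B_i\geq m_i$, we get $\Gamma_o(\infty)\leq3\langle\mb{d},\mb{B}\rangle$.

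For order $b$, use $\lceil b\rceil$ independent samples from $\pi$; their nodes are uniform. Node $i$ makes at most $\min\{m_i,2b/n\}\leq\sqrt{2b/Q}\,B_i$ queries in expectation. We route either along the spanning trees or along the trees of Lemma~\ref{steiner}. This gives
\begin{align*}
\sqrt{Q/b}\,\Gamma_o(b)\leq C\Big(1+\min\big\{\sqrt{n/b},\ \sqrt b\,\log_2n\big\}\Big)\langle\mb{d},\mb{B}\rangle\leq C\Lambda^{1/2}n^{1/4}\langle\mb{d},\mb{B}\rangle.
\end{align*}
If $\mb{B}$ is weight-balanced, we use the second bound of Lemma~\ref{steiner} for $b\leq n$ and the spanning trees for $b>n$. The right side then becomes $C\Lambda^2\langle\mb{d},\mb{B}\rangle$. Both claims follow from Theorem~\ref{main}.

(d) Fix $h\geq2$ with $h>1/\eta$. Take the layers of Lemma~\ref{layers} and one additional node, the hub, so that $N^h\leq n\leq2N^h$ for large $N$. There is a \emph{wide} link from every parent to its child and from every other node to the hub. There is a \emph{narrow} link from the hub to every other node. Wide links and nodes have budget $1+\sqrt Q$. A narrow link into $V_\omega$ has budget
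$$B_0\sqrt{Q/(nk_\omega)},\qquad B_0\triangleq2N\sqrt{2^h|\Omega|}.$$

\emph{The cut condition holds.} We need only check non-empty proper sets $A$ that no wide link enters. Such a set avoids the hub and contains all parents of its nodes. Some layer contains at least $|A|/|\Omega|$ nodes of $A$. Applying Lemma~\ref{layers}(i) at most $h$ times, we reach a layer $V_\omega$ that contains $j\geq|A|/(2^h|\Omega|)$ nodes of $A$, with $j>k_\omega/N^2$. Since $Q\geq n$,
$$B(A)\geq jB_0\sqrt{Q/(nk_\omega)}\geq(B_0/N)\sqrt{jQ/n}\geq2\sqrt{Q\pi(A)}\geq1+\sqrt{Q\pi(A)}.$$

\emph{Cheap surveys are confined by a selection.} Give each narrow link into $V_\omega$ the price $k_\omega^{-1/2}$. Make all other prices so small that $\langle\mb{d},\mb{B}\rangle\leq2|\Omega|B_0\sqrt{Q/n}$. Say that a selection \emph{covers} a node $v$ of the largest layer $V_\emptyset$ if $\anc_\omega(v)\in X_\omega$ for some $\omega$. Consider a survey of price less than $1$, with any root. The heads of its narrow links form a selection. If the root is the hub, or the in-tree uses a narrow link, then every surveyed node is reachable from the hub within the union of the two trees. In that case this selection covers all surveyed nodes of $V_\emptyset$. Otherwise the in-tree avoids the hub and contains no node of $V_\emptyset$ except possibly the root, which a one-node selection covers.

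\emph{Cheap surveys are inaccurate.} Take orthonormal vectors $\mb{b}_{\mc{T},t}$, indexed by the sets $\mc{T}\subseteq\Omega$ and the tuples $t\in\prod_{\omega\in\mc{T}}V_\omega$. For $v\in V_\emptyset$, write $t_{\mc{T}}(v)\triangleq(\anc_\omega(v))_{\omega\in\mc{T}}$ and $\mb{u}_v\triangleq\sum_{\mc{T}}\mb{b}_{\mc{T},t_{\mc{T}}(v)}$. Put $\mb{u}_v\triangleq\mb{0}$ at all other nodes, so that $\|\mb{u}_v\|^2\leq2^{|\Omega|}$ everywhere. For a selection, define
\begin{align*}
\bpsi\triangleq\sum_{\mc{T}\subseteq\Omega}(-1)^{|\mc{T}|}\sum_{t\in t_{\mc{T}}(Y_\emptyset(\mc{T}))}\mb{b}_{\mc{T},t}.
\end{align*}
By inclusion and exclusion, $\langle\bpsi,\mb{u}_v\rangle$ equals $1$ if $v$ is an uncovered node of $V_\emptyset$, and $0$ otherwise. Lemma~\ref{layers}(ii) gives $\|\bpsi\|^2=\sum_{\mc{T}}y_\emptyset(\mc{T})\leq G$, where $G=\wt{\mc{O}}(\sqrt n)$ does not depend on the selection. If $|\omega|=h$, then $X_\omega=\emptyset$. If $|\omega|<h$, then $g_\emptyset(\{\omega\})=\sqrt{k_\omega}\geq\sqrt N$. The same lemma thus shows that only $\wt{\mc{O}}(N^{h-1/2})$ nodes are covered, so at least $n/4$ nodes of $V_\emptyset$ are uncovered. Every survey of price less than $1$ therefore satisfies
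\begin{align*}
\Big\|\sum_v(\xi_v-\pi_v)\mb{u}_v\Big\|^2\geq\frac{1}{\|\bpsi\|^2}\Big\langle\bpsi,\sum_v\pi_v\mb{u}_v\Big\rangle^2\geq\frac{1}{16G}.
\end{align*}

By~\eqref{order} and Markov's inequality, a survey of order $b=32\cdot2^{|\Omega|}G$ has price less than $1$ with probability at most $1/2$. Hence $\Gamma_o(b)\geq1/2$ for every root $o$, and $\Phi_{\mb{d}}\geq\frac12\sqrt{Q/b}$. If $g\mb{B}$ is achievable, Theorem~\ref{main} gives
$$g\geq\frac{c\,\Phi_{\mb{d}}}{\Lambda\langle\mb{d},\mb{B}\rangle}\geq\frac{n^{1/4}}{\wt{\mc{O}}(N)}.$$
Since $N\leq n^{1/h}$ and $1/h<\eta$, this exceeds $n^{1/4-\eta}$ for all large $N$. \hfill$\square$

\end{document}
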